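# Opportunistic Spectrum Access with Many Users: Can One Policy Approximate Every Symmetric Norm of the File Transfer Times?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler shares $m$ unreliable channels among $n$ secondary users, each holding one file. We assume that channel statistics are known, outcomes are independent across slots and channels, and all files are present at time zero. File sizes are arbitrary, and rates and availabilities may depend on both the user and the channel. We construct one polynomial-time policy that simultaneously approximates the expectation of *every* symmetric norm of the transfer times, each compared with the best adaptive policy for that norm. The ratio is $O(\log(2+\min\{R+\lambda,\log n\}))$. Here $R$ bounds the ratio between a user's positive rates, and $e^{-\lambda}$ is the smallest probability that a user sends nothing in a slot. The ratio is therefore constant when $R$ and $\lambda$ are bounded, and it is always $O(\log\log n)$. We also treat individual deadlines, with miss probabilities anywhere in $(0,1/2]$. For finite $\lambda$, we either certify that no policy meets them or meet them all with deadlines stretched by $O(R(1+\lambda))$. In contrast, maximizing throughput can lose a factor $\Omega(\log n)$ even when $R=1$ and $\lambda<1$.

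## I. Introduction

Opportunistic spectrum access (OSA) lets secondary users transmit in the slots that licensed users leave idle. OSA policies are usually judged by long-run throughput, although a user with a finite file cares about when that file arrives. Hu, Doshi and Eun [1], [2] separated these two goals. For one user on heterogeneous Bernoulli channels, they showed that the max-throughput channel need not minimize the expected transfer time, and that the optimal policy solves a shortest path problem. In their setting the loss is at most one expected waiting period, so it matters mainly for small files.

The question changes when many users compete for the channels. The shortest path problem now has exponentially many states. There is also a whole vector of transfer times, whose mean, maximum and intermediate norms may call for different policies. Finally, the last users to finish are the unlucky ones, so a good policy must provide for rare events that mean rates do not describe.

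The closest earlier work concerns files that consist of a single packet. If a user may use any number of channels at once, this is *multiprocessor scheduling under uncertainty* with independent jobs, which Malewicz [3] introduced and proved NP-hard. For the expected time at which the last job ends (the makespan), Lin and Rajaraman [4] gave an $O(\log n)$-approximation. Crutchfield et al. [5] improved this to $O(\log\log\min\{m,n\})$ and also treated exponential jobs on unrelated machines. Work on stochastic load balancing [6], [7] handles norms of machine loads, but compares with non-adaptive assignments. Hou, Borkar and Kumar [8] characterized the feasible delivery probabilities for one channel, one packet per user and a common deadline. We know of no published approximation guarantee for multi-packet files in the model below.

We prove three results for known statistics and independent outcomes.

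- **All symmetric norms at once (Theorem 5.1).** One policy has ratio $O(\log(2+\min\{R+\lambda,\log n\}))$ for every symmetric norm. With one radio per user, a bounded spread of rates, and availabilities bounded away from one, the ratio is independent of the numbers of users and channels and of the file sizes. In the model of [3]–[5], with no restriction on the probabilities, the cost is $O(\mathrm{OPT}+\log n)$ for every normalized symmetric norm.
- **Deadlines and reliability (Theorem 5.3).** Linear programs decide, up to a time stretch $O(R(1+\lambda))$, which lists of deadlines and miss probabilities at most $1/2$ can be met. The stretch does not grow as the miss probabilities tend to zero.
- **Throughput is not a substitute (Proposition 2.1).** The max-throughput policy loses $\Omega(\log n)$ in makespan on instances where our ratio is constant.

Our policy begins with a few rounds whose reliability targets double, an idea taken from [5]. The analysis in [5] gives each job one hidden length, which is not available when packet sizes depend on the channel. We replace it by a change of measure.

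The policy then *overbooks*. Several users hold a reservation for the same channel at the same time, and the channel goes to the unfinished holder most likely to get data through. Users can block one another repeatedly, so their failures are dependent. Our main technical result, Theorem 4.3, bounds all their joint failure probabilities. The outer loop doubles a time horizon, as is standard for all-norm guarantees [9].

Section II gives the model. Sections III and IV develop the static and dynamic parts of the policy, and Section V combines them. All proofs are in the appendices.

## II. Model Description

### A. The Multi-User OSA Model

There are $m$ channels, indexed by $i$, and $n\ge2$ users, indexed by $j$. User $j$ has $b_j\ge1$ radios. In every slot, the scheduler gives each channel to at most one user and gives user $j$ at most $b_j$ channels.

We call one use of channel $i$ by user $j$ an *attempt*. It delivers a random fraction $Z_{ij}\in[0,1]$ of the user's file, independently of all other attempts. The scheduler observes the outcome afterwards. For the Bernoulli channels of [1], with slot length $\Delta$, rate $r_{ij}$ and file size $F_j$,
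$$Z_{ij}=\min\{1,\Delta r_{ij}/F_j\}\ \text{ with probability }p_{ij},\qquad Z_{ij}=0\ \text{ otherwise}.$$
We allow any explicitly given finite distribution, so multi-rate channels are included, and we write $p_{ij}=P[Z_{ij}>0]$. Every user has some channel with $p_{ij}>0$.

Let $z_j^+$ and $z_j^-$ be the largest and smallest positive values taken by $Z_{1j},\dots,Z_{mj}$. The *hazard* of an attempt is $\ell_{ij}=-\ln(1-p_{ij})\in[0,\infty]$. Our bounds use two parameters:
$$R=\max_j\frac{z_j^+}{z_j^-},\qquad \lambda=\max_j\ \max_{|I|\le b_j}\ \sum_{i\in I}\ell_{ij}.$$
The channels simulated in [1], with one radio per user, have $R<16$ and $\lambda<3$ for all file sizes.

For $\theta>0$, put
$$\varphi_{ij}(\theta)=-\ln \mathbb E\big[e^{-\theta Z_{ij}}\big].$$
The ratio $\varphi_{ij}(\theta)/\theta$ is the effective capacity of [10].

We treat logarithms and exponentials as exact. Replacing them by rational approximations, rounded so as to enlarge the feasible regions below, changes only the numerical constants.

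### B. Policies for File Transfer

A *policy* chooses each assignment from the observed history, possibly at random. The transfer time $T_j(\pi)$ is the first slot by whose end the outcomes of user $j$ sum to at least one. We count whole slots, which differs from the convention of [1] by less than one slot per file.

A norm $f$ on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. We normalize $f(1,\dots,1)=1$ and define
$$\mathrm{OPT}_f=\inf_\pi\ \mathbb E\big[f(T_1(\pi),\dots,T_n(\pi))\big]\ \ge 1 .$$
Examples are the mean, the maximum, the normalized $\ell_p$ norms, and the average of the $k$ largest transfer times.

The *max-throughput policy* chooses, in every slot, an assignment of the unfinished users that maximizes $\sum r_{ij}p_{ij}$.

**Proposition 2.1.** *For arbitrarily large $n$, there are instances with one-packet files, equal rates, one radio per user and all $p_{ij}\le1/2$ on which the max-throughput policy has $\Omega(\log n)$ times the optimal expected makespan.*

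*Proof:* See Appendix A.

## III. Static Rounds

A *static round* is a schedule fixed before it starts. Given positive numbers $\theta=(\theta_j)$ and an integer $t\ge1$, call a set $U$ of users *$(\theta,t)$-serviceable* if some real $x_{ij}\ge0$ satisfy
$$\sum_i\varphi_{ij}(\theta_j)x_{ij}\ge\theta_j\quad(j\in U),\qquad \sum_jx_{ij}\le t,\qquad \sum_ix_{ij}\le b_jt. \tag{1}$$
Subsets of serviceable sets are serviceable. The union of two $(\theta,t)$-serviceable sets is $(\theta,2t)$-serviceable.

A user *succeeds* in a round if its outcomes within that round sum to at least one.

**Proposition 3.1.** *Let $U$ be $(\theta,t)$-serviceable and let $A\ge1$ be an integer. In polynomial time one can compute a static round of $(A+4)t+3$ slots in which the users $j\in U$ fail independently, with probabilities at most $e^{-A\theta_j}$.*

*Proof:* See Appendix B.

Call a pair of integers $(H,k)$ *achievable* if some policy leaves at most $k$ users unfinished after $H$ slots with probability at least $7/8$.

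**Proposition 3.2.**

*(a) Let $\theta_j=1/z_j^+$. For any policy, the users with $P[T_j\le H]\ge1/2$ form a $(\theta,4H)$-serviceable set. If the policy shows that $(H,k)$ is achievable, this set omits at most $4k$ users.*

*(b) Let $(H,k)$ be achievable and let the $\theta_j>0$ be arbitrary. Let $X$ contain each user $j$ independently with probability $e^{-2\theta_j}$. With probability at least $1/2$, removing at most $4k$ users makes $X$ $(\theta,4H)$-serviceable.*

*Proof:* See Appendix C.

Part (b) says that a set of users that is as sparse as a reliability target can mostly be served at that target in $O(H)$ slots. This motivates the following procedure.

**Static phase with parameters $H,K$.** Let $U_0$ contain all users. For $r=0,\dots,K$, put $\theta_{jr}=2^r/z_j^+$ and do the following.

1. Maximize $\sum_{j\in U_r}u_j$ over $u_j\in[0,1]$, subject to (1) with $\theta_j=\theta_{jr}$, $t=8H$, and the right side of the first constraint multiplied by $u_j$.
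2. *Drop* the users with $u_j<1/2$. The remaining users are serviceable with $t=16H$.
3. Serve the remaining users by Proposition 3.1 with $A=380$. Let $U_{r+1}$ be the set of those that fail.

**Corollary 3.3.** *The static phase takes $O((K+1)H)$ slots, and every fixed set $U$ satisfies*
$$P[U\subseteq U_{K+1}]\le\prod_{j\in U}e^{-380\theta_{jK}}. \tag{2}$$
*If $(H,k)$ is achievable, the probability that more than $10k$ users are dropped in total is at most $16^{-(k+1)}$.*

*Proof:* See Appendix D.

Taking $K$ of order $\log\log n$ makes $U_{K+1}$ empty with high probability. The next section allows us to stop after a number of rounds that depends only on $R$ and $\lambda$.

## IV. Dynamic Policy by Overbooking

### A. A Linear Relaxation

Fix integers $\beta\ge1$ and $1\le L\le H$. Put
$$\tau=\max\Big\{1,\Big\lfloor\frac{H}{n+L}\Big\rfloor\Big\},\qquad Q=\frac H\tau,\qquad c_{ij}=\min\Big\{1,\frac{\tau\ell_{ij}}{\beta}\Big\}.$$
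We measure time in blocks of $\tau$ slots only to keep the table below of polynomial size. Note that $L\le Q<2(n+L)$, and that $Q\ge n$ if $\tau>1$.

Think of a user as passing through *stages* $s=1,\dots,L$, each worth hazard $\beta$. A *plan* consists of numbers $x_{ijs}\ge0$, $d_{js}\ge0$ and $u_{js}\in[0,1]$ such that
$$\sum_ic_{ij}x_{ijs}\ge u_{js},\qquad x_{ijs}\le d_{js},\qquad \sum_ix_{ijs}\le b_jd_{js}, \tag{3}$$
$$\sum_sd_{js}\le2Q\ \ \text{for all }j,\qquad \sum_{j,s}e^{-\beta s}x_{ijs}\le4Q\ \ \text{for all }i. \tag{4}$$
Here $x_{ijs}$ is channel time, $d_{js}$ is the duration of a stage, and $u_{js}$ is the extent to which the stage is provided. Load and length constraints of this kind appear in [4]. In (4), a user is charged for the full duration of every stage, while a channel is charged in proportion to the chance that the stage is needed.

The *shortfall* of a plan is the linear function
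$$\Psi=\sum_j\sum_{s=1}^{L+1}e^{-\beta s}(1-u_{js}),\qquad\text{where } u_{j,L+1}=0 .$$

**Proposition 4.1.**

*(a) Suppose $(H,k)$ is achievable. Suppose also that either $\beta L\ge\ln n$, or $\beta\ge\lambda$ and $L=H$. Then some plan has $\Psi\le13(k+1)$.*

*(b) Let $L_j\in\{0,\dots,L\}$. Suppose some policy has $P[T_j>H]\le\frac12e^{-\beta L_j}$ whenever $L_j\ge1$. Then some plan has $u_{js}=1$ for all $j$ and all $s\le L_j$.*

*Proof:* See Appendix E.

### B. The Reservation Table

A table is a sequence of *frames*. A *cell* is one channel in one frame. A cell on channel $i$ has *size* $c_{ij}$ for user $j$. Put $w=e^{-2\beta}$.

**Proposition 4.2.** *Given a plan and integers $L_j\le L$ with $u_{js}\ge1/2$ for $s\le L_j$, one can compute in polynomial time a table of at most $19Q$ frames and sets $V_{js}$ of booked cells, $1\le s\le L_j$, with these properties.*

1. *The stages of each user occupy disjoint intervals of frames, in increasing order. User $j$ books at most $4b_j$ cells in any frame.*
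2. *The total size of $V_{js}$ for user $j$ lies in $[1,7]$.*
3. *Every cell $v$ satisfies $\sum_{(j,s):\,v\in V_{js}}w^s\le21$.*

*Proof:* See Appendix F.

Property 3 permits many bookings of one cell, provided that most belong to late stages.

**Overbooking phase.** The phase starts with a set $\mathcal A$ of users. A member of $\mathcal A$ is *pending* until its outcomes within this phase sum to at least one, at which point it succeeds.

At the start of each frame, award every cell of that frame to the pending user with the largest $p_{ij}$ among those that booked it, if there is one. This user also has the largest $c_{ij}$. Each awarded cell is used for $104\tau$ attempts. By property 1, a frame fits in $416\tau$ slots, so the phase takes $O(H)$ slots.

### C. Performance Analysis

Let $y^{js}$ be the vector, indexed by cells, that equals user $j$'s cell size on $V_{js}$ and is zero elsewhere. Put $y^j=\sum_sy^{js}$. We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, and $|y|$ for the sum of the coordinates.

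**Theorem 4.3.** *Suppose that $\theta_jz_j^-\ge\beta$ for all $j$. Suppose that $\mathcal A$ is determined before the phase and satisfies $P[U\subseteq\mathcal A]\le\prod_{j\in U}e^{-380\theta_j}$ for all $U$.*

*(a) For every set $U$ of users,*
$$P[\text{all of }U\text{ are pending at the end}]\le2\exp\Big(-14\beta|U|-5\beta\Big|\bigvee_{j\in U}y^j\Big|\Big).$$

*(b) If $k\ge0$ is an integer and $\sum_je^{-\beta(L_j+1)}\le26(k+1)$, then more than $k$ users are pending at the end with probability at most $16^{-(k+1)}$.*

*Proof:* See Appendix G.

For a single user, (a) gives failure probability exponentially small in $\beta L_j$, as if the user had its reservations to itself. The reason is that a blocked user can point to others who used at least as much of the same cells, and those users had to be unlucky to be there. The maximum in (a) accounts for users that are blocked by a common cause.

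## V. Guarantees for the Complete Policy

### A. One Policy for All Symmetric Norms

Let $h=\lceil\ln n\rceil$.

**Algorithm 1.** For $H=1,2,4,\dots$, run the following *epoch*.

1. Set $\beta=\min\{\lceil\lambda\rceil,\lceil h/H\rceil\}$, $L=\min\{H,h\}$ and $K=\lceil\log_2\min\{R\beta,h\}\rceil$.
2. Run the static phase with parameters $H,K$. If $R\beta\ge h$, end the epoch.
3. Compute a plan of minimum shortfall. Let $L_j+1$ be the first $s$ with $u_{js}<1/2$.
4. Build the table and run the overbooking phase with $\mathcal A=U_{K+1}$.

Every epoch treats all $n$ files as new. Attempts of users that have already finished are simulated. The epochs are therefore independent, and a real file is complete no later than the first success of its user. The algorithm stops when all real files are complete. The computation for a slot is polynomial in the input size and $\log H$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every instance of the model of Section II and every normalized symmetric norm $f$, Algorithm 1 satisfies*
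$$\mathbb E[f(T_1,\dots,T_n)]\le C\cdot\mathrm{OPT}_f\cdot\log_2\Big(2+\min\{R,\ln n\}+\min\Big\{\lambda,\frac{\ln n}{\mathrm{OPT}_f}\Big\}\Big).$$

*Proof:* See Appendix H.

The algorithm does not know $f$. For bounded $R$ and $\lambda$, the mean and the maximum transfer time can thus both be brought within a constant factor of their separate optima, efficiently and by the same policy.

**Corollary 5.2.** *For multiprocessor scheduling under uncertainty with independent jobs and arbitrary success probabilities, one polynomial-time policy has ratio $O(\log(2+\ln n/\mathrm{OPT}_f))$ for every normalized symmetric norm $f$. In particular, its cost is $O(\mathrm{OPT}_f+\log n)$.*

This is the case $Z_{ij}\in\{0,1\}$ and $b_j=m$, for which $R=1$. For the makespan we have $n\le m\cdot\mathrm{OPT}$, so $\ln n/\mathrm{OPT}\le1+\ln m$. The order of the ratio is therefore never worse than in [5], and it is constant when $\mathrm{OPT}=\Omega(\log n)$.

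### B. Deadlines and Reliability

A *requirement* $(j,D,\varepsilon)$, with $D$ a positive integer and $0<\varepsilon\le1/2$, asks that $P[T_j>D]\le\varepsilon$. A user may have several requirements.

**Theorem 5.3.** *Suppose $\lambda<\infty$. Given any finite list of requirements, an algorithm either correctly reports that no policy meets them all, or returns a policy with*
$$P\big[T_j>CR(1+\lambda)D\big]\le\varepsilon\qquad\text{for every listed }(j,D,\varepsilon).$$
*Here $C$ is an absolute constant. The running time is polynomial in the input size, with deadlines and probabilities written in binary.*

*Proof:* See Appendix I.

A throughput region describes which long-run rates can be provided together. Theorem 5.3 gives an approximate counterpart for the tails of the transfer times of finite files.

## VI. Conclusion and Future Work

With many users, maximizing throughput can be far from minimizing file transfer time. For known and independent channels, a few static rounds followed by overbooking approximate all symmetric norms at once. The factor is constant for bounded $R$ and $\lambda$ and is $O(\log\log n)$ in general.

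Our numerical constants are large and have not been optimized, and we make no claim about empirical performance. The analysis does not decide whether the dependence on $R$ and $\lambda$ is necessary. It also does not cover Markovian channels, unknown statistics, or files that arrive over time.

## Appendix A: Proof of Proposition 2.1

We use nested channel sets, as in the online lower bound of [11]. Take $2^D$ channels and classes $a=0,\dots,D-1$. Class $a$ has $D2^{D-a}$ users. They can use only channels $1,\dots,2^{D-a}$, with availability $p_a$, where $1/2\ge p_0>\dots>p_{D-1}\ge1/4$.

While class $a$ has at least $2^{D-a}$ unfinished users, the max-throughput policy serves no later class. Otherwise some unfinished user of class $a$ would be unassigned, and giving it the later user's channel would increase throughput.

At most $2^{D-a}$ users of class $a$ finish in a slot. The class therefore needs at least $D$ slots of service to fall below this threshold. Hence the makespan is at least $D^2$.

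Now instead let each channel in $(2^{D-a-1},2^{D-a}]$ serve $2D$ users of class $a$ in turn. Its finishing time $Y$ is a sum of $2D$ independent geometric variables with parameter at least $1/4$, so $\mathbb Ee^{Y/8}\le4^D$. By Jensen's inequality, the expected maximum over the channels is at most $8\ln(2^D4^D)\le17D$. Since $D=\Theta(\log n)$, the claim follows. ∎

## Appendix B: Preliminaries and Proof of Proposition 3.1

**Bounds on $\varphi$.** We have $0\le\varphi_{ij}(\theta)\le\theta$, and
$$\varphi_{ij}(\theta)\ge\tfrac12\theta\,\mathbb EZ_{ij}\qquad\text{if }\theta z_j^+\le1, \tag{5}$$
$$\varphi_{ij}(\theta)\ge\tfrac12\min\{\ell_{ij},\beta\}\qquad\text{if }\theta z_j^-\ge\beta\ge1. \tag{6}$$
Inequality (5) follows from $-\ln x\ge1-x$ and from $1-e^{-x}\ge x/2$ on $[0,1]$.

For (6), let $u\le v$ be the numbers $\ell_{ij},\beta$ in increasing order. Then $\mathbb Ee^{-\theta Z_{ij}}\le1-(1-e^{-u})(1-e^{-v})$. With $x=e^{-v/2}\le e^{-1/2}$ we have $x+x^2\le1$, so
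$$(1-e^{-u})(1-e^{-v})\ge(1-e^{-u/2})(1+x)(1-x^2)\ge1-e^{-u/2}.$$

**Martingales.** Reveal the attempts of any policy one at a time, ordering each slot by channel index. Let $S_j$ be the sum of user $j$'s outcomes so far, and let $\Lambda_j$ be the sum of $\varphi_{ij}(\theta_j)$ over its attempts so far. Then
$$M_j=\exp(\Lambda_j-\theta_jS_j) \tag{7}$$
is a martingale starting at one. An attempt changes only one $M_j$. Products of affine functions of the $M_j$ over distinct users are therefore martingales, even if each $M_j$ is stopped at its own stopping time. All horizons below are finite.

**Rounding.** We use the following form of the Beck–Fiala theorem [12]. If a nonnegative matrix $B$ has column sums at most $3$, any vector $x$ can be rounded coordinatewise, up or down, in polynomial time so that $\|B(\hat x-x)\|_\infty\le3$.

To see this, preserve only the rows whose entries on the currently fractional coordinates sum to more than $3$. There are fewer such rows than fractional coordinates. One can therefore move in their kernel until another coordinate becomes integral, and repeat. Once a row is released, it changes by at most $3$.

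**Proof of Proposition 3.1.** Divide the first constraint of (1) by $\theta_j$. Each variable then has three coefficients, each at most one. Multiply a solution by $A+4$ and round it. The resulting integers satisfy
$$\sum_i\varphi_{ij}(\theta_j)\hat x_{ij}\ge(A+1)\theta_j .$$
With $t'=(A+4)t+3$, channel loads are at most $t'$ and user loads are at most $b_jt'$.

Split user $j$ into $b_j$ copies, each with load at most $t'$. A bipartite multigraph of maximum degree at most $t'$ is a union of $t'$ matchings. A decomposition with polynomially many distinct matchings can be found in polynomial time [13]. These matchings form the round.

The schedule is fixed, so different users have independent outcomes. Finally, $P[S_j<1]\le e^{\theta_j}\mathbb Ee^{-\theta_jS_j}\le e^{-A\theta_j}$. ∎

## Appendix C: Proof of Proposition 3.2

Run the given policy for $H$ slots. Let $N_{ij}$ count the attempts of $j$ on $i$, and let $G$ be the event that at most $k$ users are unfinished.

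We use the following observation. Under any probability measure giving $G$ mass at least $3/4$, at most $4k$ users are unfinished with probability above $1/2$. Indeed, each such user contributes more than $1/4$ to $\mathbb E[\mathbf 1_G\cdot\#\text{unfinished}]\le k$.

*(a)* If $P[T_j\le H]\ge1/2$, then $\sum_i\mathbb EN_{ij}\,\mathbb EZ_{ij}=\mathbb ES_j\ge1/2$. By (5), $x_{ij}=4\mathbb EN_{ij}$ satisfies (1) with $t=4H$. The observation bounds the number of omitted users.

*(b)* Take a policy with $P[G]\ge7/8$. Stop $S_j,\Lambda_j,M_j$ at the first attempt after which $\Lambda_j\ge\theta_j$. Since increments of $\Lambda_j$ are at most $\theta_j$, we have $M_j\le e^{2\theta_j}$. The final values satisfy
$$\Lambda_j+\theta_jS_j\ge\theta_j\mathbf 1\{T_j\le H\}. \tag{8}$$

Put $\delta_j=e^{-2\theta_j}$. After the run, place each $j$ in $X$ with probability $\delta_jM_j$, independently given the run. The conditional probability that $X=U$ is the final value of the nonnegative martingale
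$$\Pi_U=\prod_{j\in U}\delta_jM_j\prod_{j\notin U}(1-\delta_jM_j).$$
Taking expectations shows that $X$ has exactly the product law in the statement. Write $P_U$ and $\mathbb E_U$ for conditioning on $X=U$.

Fix $j\in U$. The process $\Pi_U\ln M_j$ starts at zero and is a submartingale. At an attempt of $j$, this follows from the convexity of $x\ln x$. At an attempt of another user, its conditional mean does not change. Therefore $\mathbb E_U[\ln M_j]\ge0$, that is, $\mathbb E_U\Lambda_j\ge\theta_j\mathbb E_US_j$. Together with (8), this gives
$$\mathbb E_U\Lambda_j\ge\tfrac12\theta_jP_U[T_j\le H]. \tag{9}$$

By Markov's inequality, $P[G\mid X]\ge3/4$ with probability at least $1/2$. For any such value $U$ of $X$, the observation shows that all but $4k$ of its members have $P_U[T_j\le H]\ge1/2$. By (9), $x_{ij}=4\mathbb E_UN_{ij}$ satisfies (1) for these members with $t=4H$. ∎

## Appendix D: Proof of Corollary 3.3

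The length bound and (2) follow from Proposition 3.1.

Let $\mathrm{def}_r(U)$ be the least number of users whose removal makes $U$ serviceable with parameters $(\theta_{jr})_j$ and $8H$. This function is monotone in $U$. The program in round $r$ has $\sum(1-u_j)\le\mathrm{def}_r(U_r)$, so the round drops at most $2\,\mathrm{def}_r(U_r)$ users. By Proposition 3.2(a), round $0$ drops at most $8k$.

For later rounds we use Talagrand's inequality for control by two points [14, Theorem 3.1.1]. For an event $\mathcal G$ in a product probability space, define
$$\nu(x)=\min_{x',x''\in\mathcal G}\#\{j:x_j\notin\{x'_j,x''_j\}\}.$$
The inequality states that $\mathbb E2^{\nu}\le P[\mathcal G]^{-2}$.

Fix $r\ge1$. Take $X$ as in Proposition 3.2(b) with $\theta_j=\theta_{jr}$, and let $\mathcal G$ be the event stated there. Then $\mathbb E2^\nu\le4$. Apart from at most $\nu$ users, $X$ is covered by two members of $\mathcal G$. Hence some set $Y\subseteq X$, determined by $X$, has $|Y|\le8k+\nu$ and leaves $X\setminus Y$ serviceable with $t=8H$.

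Condition on everything before the transmissions of round $r-1$. Users enter $U_r$ independently, with probabilities at most
$$e^{-190\theta_{jr}}\le e^{-2\theta_{jr}}\epsilon_r,\qquad\text{where }\epsilon_r=e^{-188\cdot2^r}.$$
We may thus couple $U_r$ inside a copy of $X$ thinned independently at rate $\epsilon_r$. In this coupling $\mathrm{def}_r(U_r)\le|U_r\cap Y|$. Consequently
$$\mathbb E\,64^{\mathrm{def}_r(U_r)}\le\mathbb E(1+64\epsilon_r)^{8k+\nu}\le(1+64\epsilon_r)^{8k+2}.$$
The last step uses Jensen's inequality, $1+64\epsilon_r\le2$ and $\mathbb E2^\nu\le4$.

Let $\Sigma=\sum_{r\ge1}\mathrm{def}_r(U_r)$. Multiplying the conditional bounds gives $\mathbb E\,64^{\Sigma}\le e^{k+1}$. Hence $P[\Sigma\ge k+1]\le(e/64)^{k+1}\le16^{-(k+1)}$. Outside this event, at most $8k+2k$ users are dropped. ∎

## Appendix E: Proof of Proposition 4.1

**Silent runs.** Fix a policy. As in [5], we generate first successes from independent unit exponential variables $\xi_j$. Until user $j$ has had a positive outcome, an attempt of $j$ returns zero exactly when its total hazard, including that attempt, is less than $\xi_j$. The values of positive outcomes, all later outcomes, and the policy's random choices come from an independent source. By memorylessness, the run has the correct law.

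The *$j$-silent run* uses the same randomness, except that every attempt of $j$ returns zero. We define the policy arbitrarily on impossible histories. Let $\Gamma_j(t)$ be the total hazard of $j$ in the first $t$ slots of this run.

The silent run is independent of $\xi_j$. If $\xi_j>\Gamma_j(t)$, the real and silent runs agree through slot $t$ and make the same assignment in slot $t+1$. In particular,
$$P[\Gamma_j(H)\ge x]<\tfrac12\quad\Longrightarrow\quad P[T_j>H\mid\xi_j>x]>\tfrac12. \tag{10}$$

**Claim.** *Let $L_j\in\{0,\dots,L\}$, and suppose that each event $G_j=\{\Gamma_j(H)\ge\beta L_j\}$ has probability at least $1/2$. Then some plan has $u_{js}=\mathbf 1\{s\le L_j\}$.*

Set all variables with $s>L_j$ to zero.

First consider users for which $\tau>1$ and $\tau\ell_{ij}>\beta$ for some $i$. Choose one such channel and put $x_{ijs}=d_{js}=1$ for $s\le L_j$. Then (3) holds and $\sum_sd_{js}\le L\le Q$. Together, these users add at most $n/(e-1)\le0.6Q$ to any channel constraint in (4).

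Every other user has $c_{ij}=\tau\min\{1,\ell_{ij}/\beta\}$ for all $i$. Say that slot $t\le H$ *meets* stage $s$ if $\Gamma_j(t-1)<\beta s$ and $\Gamma_j(t)>\beta(s-1)$. In the $j$-silent run, conditioned on $G_j$, define:

- $\tau d_{js}$, the expected number of slots that meet stage $s$;
- $\tau x_{ijs}$, the expected number of those slots in which $j$ uses $i$.

On $G_j$, the slots that meet a stage $s\le L_j$ have total hazard at least $\beta$. The sum of $\min\{1,\ell_{ij}/\beta\}$ over their attempts is therefore at least one. This gives the first constraint of (3), and the other two are immediate.

The meeting pairs $(t,s)$ form a chain in the coordinatewise order, so there are at most $H+L\le2H$ of them. Hence $\sum_sd_{js}\le2Q$.

For the channel constraint, let $I_{ijt}$ indicate that the $j$-silent run gives $i$ to $j$ in slot $t$. The stages met by slot $t$ have total weight $\sum e^{-\beta s}\le1.6\,e^{-\Gamma_j(t-1)}$. Also,
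$$\mathbb E\big[I_{ijt}e^{-\Gamma_j(t-1)}\big]=P[I_{ijt}=1,\ \xi_j>\Gamma_j(t-1)]\le P[\text{the real run gives $i$ to $j$ in slot }t].$$
The right side sums to at most one over $j$. Conditioning on $G_j$ costs a factor of at most two. These users therefore add at most $3.2H/\tau=3.2Q$ to the channel constraint, and the claim follows.

**Part (b).** By (10), $P[G_j]<1/2$ would imply $P[T_j>H]>\frac12e^{-\beta L_j}$. So the claim applies.

**Part (a).** Take a policy for which the event $G$, that at most $k$ users are unfinished at time $H$, has probability at least $7/8$. Let $L_j$ be the largest $s\in\{0,\dots,L\}$ with $P[\Gamma_j(H)\ge\beta s]\ge1/2$. Define
$$B_j=\{\xi_j>\beta(L_j+1)\},\qquad e_j=P[B_j]=e^{-\beta(L_j+1)}.$$

Let $J$ be the set of users with $P[\Gamma_j(H)\ge\beta(L_j+1)]<1/2$. Users outside $J$ have $L_j=L$. If $\beta L\ge\ln n$, their $e_j$ sum to at most one. If $\beta\ge\lambda$ and $L=H$, there are no such users, because $\Gamma_j(H)\le\lambda H$.

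Split $J$ into $J_1=\{j\in J:P[G\mid B_j]<3/4\}$ and $J_2=J\setminus J_1$. The events $B_j$ are independent, so Bessel's inequality gives
$$\sum_{j\in J_1}\frac{e_j}{64}\le\sum_{j\in J_1}\frac{\mathrm{Cov}(\mathbf 1_G,\mathbf 1_{B_j})^2}{\mathrm{Var}(\mathbf 1_{B_j})}\le\mathrm{Var}(\mathbf 1_G)\le\frac7{64}.$$
For $j\in J_2$, (10) gives $P[G,\ T_j>H]\ge e_j/4$. These probabilities sum to at most $k$.

Altogether, $\sum_je_j\le8+4k$. The plan from the claim has $\Psi\le1.6\sum_je_j\le13(k+1)$. ∎

## Appendix F: Proof of Proposition 4.2

For each $s\le L_j$, scale $(x_{ijs})_i$ down so that $\sum_ic_{ij}x_{ijs}=1/2$. Give the stages of user $j$ consecutive intervals of
$$D_{js}=\lceil8d_{js}+Q/s^2\rceil$$
frames. Their total length is at most $16Q+\pi^2Q/6+L\le19Q$.

In each frame of stage $s$, book the fraction $8x_{ijs}/D_{js}\le1$ of channel $i$. Each stage then has total size $4$, and user $j$ books at most $b_j$ per frame. Since $s^2e^{-\beta s}\le4/e^2$, the weighted booking of a cell on channel $i$ is at most
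$$\frac8Q\sum_{j,s}s^2e^{-2\beta s}x_{ijs}\le\frac8Q\cdot\frac4{e^2}\cdot4Q<18 .$$

Each booking variable occurs in one stage sum, one user-frame sum and one cell sum, with coefficients at most one. The rounding of Appendix B changes each sum by at most $3$, which gives all three properties. There are polynomially many variables because $Q<2(n+L)$. ∎

## Appendix G: Proof of Theorem 4.3

Put $a=26\beta$ and $\eta=e^{-14\beta}$. Note that $\eta\le e^{-12}w$ and $a-21\ge5\beta$.

**Step 1: a moment bound on consumption.** Let $W_j$ be the total size of the cells awarded to $j$. Start the martingales (7) at the beginning of the phase, and stop $M_j$ at the attempt with which $j$ succeeds. Then $S_j<2$.

By (6), a completely used cell of size $c$ adds at least $52\tau\min\{\ell_{ij},\beta\}\ge2ac$ to $\Lambda_j$. The cells of the frame in which $j$ succeeds have total size at most $7$. Hence $\Lambda_j\ge2a(W_j-7)$, and
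$$e^{2aW_j}\le e^{364\beta+2\theta_j}M_j .$$
Given $\mathcal A$, any product of the $M_j$ over distinct users has mean one. Since $\theta_j\ge\beta$, the hypothesis on $\mathcal A$ gives
$$\mathbb E\Big[\mathbf 1\{U\subseteq\mathcal A\}\exp\Big(2a\sum_{j\in U}W_j\Big)\Big]\le\eta^{|U|}. \tag{11}$$

**Step 2: a stronger statement.** Let $\bar y_v$ be the size of cell $v$ for the user to whom it is awarded, or zero if it is not awarded. The award rule has the following consequence.

> (∗) If $j$ is pending at the start of every frame of stage $s$, then $y^{js}\le\bar y$.

Consider triples $(U,y,\mathcal P)$. Here $U$ is a set of users and $y$ is a fixed nonnegative vector on the cells. The set $\mathcal P$ consists of pairs $(j,s)$ with $j\notin U$ and $1\le s\le L_j$, and it is closed under decreasing $s$.

Let $\mathcal E(U,y,\mathcal P)$ be the event that all of the following hold:

- $U\subseteq\mathcal A$;
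- $y\le\bar y$;
- a user $j\notin U$ is awarded a cell of stage $s$ only if $(j,s)\in\mathcal P$.

Define overlaps and a potential by
$$o_{js}(y)=|y\wedge y^{js}|,\qquad\kappa(y,\mathcal P)=\sum_{(j,s)\in\mathcal P}w^so_{js}(y).$$
By property 3 of the table, for $y'\ge y$,
$$\kappa(y',\mathcal P)-\kappa(y,\mathcal P)\le21(|y'|-|y|),\qquad\kappa(y,\mathcal P)\le21|y|. \tag{12}$$
We prove by induction on $|\mathcal P|$ that
$$P[\mathcal E(U,y,\mathcal P)]\le\Phi:=2\eta^{|U|}\exp\big(\kappa(y,\mathcal P)-a|y|\big). \tag{13}$$
Write $\mathcal E$ for the event on the left. If $y=0$, (13) follows from (11), so assume $|y|>0$.

**Step 3: exposing one user.** Suppose that $(j,s)\in\mathcal P$ and that $o_{js'}(y)\le1/2$ for all $s'<s$. Let $\mathcal B_{js}$ be the event that $j$ is awarded a cell of some stage at least $s$.

On $\mathcal B_{js}$, user $j$ belongs to $\mathcal A$ and is pending throughout its stages before $s$. By (∗),
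$$\mathcal E\cap\mathcal B_{js}\subseteq\mathcal E(U\cup\{j\},y',\mathcal P'),\qquad y'=y\vee\bigvee_{s'<s}y^{js'},$$
where $\mathcal P'$ is $\mathcal P$ without the pairs of $j$.

The stages of $j$ have disjoint supports and size at least one, so $|y'|-|y|\ge(s-1)/2$. The induction hypothesis and (12) give
$$P[\mathcal E\cap\mathcal B_{js}]\le\Phi\,\eta\,e^{-5\beta(s-1)/2}\le\Phi\,\eta\,w^{s-1}\le e^{-12}w^s\,\Phi. \tag{14}$$

**Step 4: the induction.**

*Case 1: some $(j,s)\in\mathcal P$ has $o_{js}(y)>1/2$.* Take the smallest such $s$ for this $j$. Outside $\mathcal B_{js}$, we may delete from $\mathcal P$ all pairs $(j,s')$ with $s'\ge s$. This lowers $\kappa$ by at least $w^s/2$. By induction and (14),
$$P[\mathcal E]\le\Phi\big(e^{-w^s/2}+e^{-12}w^s\big)\le\Phi,$$
because $e^{-w^s/2}\le1-w^s/4$.

*Case 2: every pair in $\mathcal P$ has $o_{js}(y)\le1/2$.* This includes the base case $\mathcal P=\emptyset$. On $\mathcal E$, each cell with $y_v>0$ is awarded to a user for whom its size is at least $y_v$. Grouping these cells by recipient gives
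$$|y|\le\sum_{j\in U}W_j+\sum_{(j,s)\in\mathcal P}o_{js}(y)\,\mathbf 1_{\mathcal B_{js}} .$$
At least one of the two sums is at least $|y|/2$. Apply Markov's inequality with (11) to the first sum, and with (14) to the second. Using (12),
$$P[\mathcal E]\le\eta^{|U|}e^{-a|y|}+\frac2{|y|}\,e^{-12}\kappa(y,\mathcal P)\,\Phi\le\frac\Phi2+42e^{-12}\Phi\le\Phi .$$
This proves (13).

**Part (a).** Take $y=\bigvee_{j\in U}y^j$, and let $\mathcal P$ contain all pairs of the users outside $U$. If all of $U$ are pending at the end, then $\mathcal E(U,y,\mathcal P)$ holds by (∗). Now (12) and (13) give the bound $2\eta^{|U|}e^{-5\beta|y|}$.

**Part (b).** Put $r=k+1$. We first show that every $y\ge0$ satisfies
$$\sum_j\eta\,e^{-4\beta(|y\vee y^j|-|y|)}\le\frac{r+|y|}{1000}. \tag{15}$$
If all overlaps of user $j$ are at most $1/2$, its term is at most $\eta w^{L_j}\le e^{-12}e^{-\beta(L_j+1)}$. These terms sum to at most $26e^{-12}r$.

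Otherwise, let $s$ be the user's first stage with overlap above $1/2$. Its term is at most $\eta w^{s-1}\le2e^{-12}w^so_{js}(y)$. By (12), these terms sum to at most $42e^{-12}|y|$. This proves (15).

For a sequence of users $j_1,\dots,j_r$, let $Y_0=0$ and $Y_t=Y_{t-1}\vee y^{j_t}$. Applying (15) successively to $j_r,\dots,j_1$ gives
$$\sum_{j_1,\dots,j_r}\frac{\eta^re^{-4\beta|Y_r|}}{\prod_{t=1}^r(r+|Y_{t-1}|)}\le1000^{-r}.$$
Each denominator is at most $r^r(1+|Y_r|/r)^r\le r^re^{\beta|Y_r|}$. Therefore
$$\sum_{j_1,\dots,j_r}\eta^re^{-5\beta|Y_r|}\le(r/1000)^r .$$
Each set of $r$ users appears in this sum $r!$ times. By (a) and a union bound, at least $r$ users remain pending with probability at most
$$\frac{2(r/1000)^r}{r!}\le2\Big(\frac e{1000}\Big)^r\le16^{-r}.\qquad∎$$

## Appendix H: Proof of Theorem 5.1

**One epoch.** Suppose that $(H,k)$ is achievable. We claim that
$$P[\text{more than }11k\text{ users do not succeed in epoch }H]\le8^{-(k+1)}. \tag{16}$$
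By Corollary 3.3, more than $10k$ users are dropped with probability at most $16^{-(k+1)}$. It suffices to prove the same bound for the event that more than $k$ undropped users do not succeed.

If $R\beta\ge h$, then $\theta_{jK}\ge\ln n$. By (2), $P[|U_{K+1}|>k]\le(n\cdot n^{-380})^{k+1}$, which suffices.

If $R\beta<h$, then $\theta_{jK}z_j^-\ge2^K/R\ge\beta$. Together with (2), this gives the hypotheses of Theorem 4.3. The choice of parameters ensures that either $\beta L\ge h$, or $L=H$ and $\beta=\lceil\lambda\rceil$. By Proposition 4.1(a), the computed plan has $\Psi\le13(k+1)$. Hence $\sum_je^{-\beta(L_j+1)}\le2\Psi\le26(k+1)$, and Theorem 4.3(b) completes the proof of (16).

**Lengths.** For $x>0$, define
$$g(x)=x\log_2\Big(2+\min\{R,\ln n\}+\min\Big\{\lambda,\frac{\ln n}{x}\Big\}\Big).$$
The function $g$ is increasing, and $g(x)/x$ is nonincreasing. Also, $g(2^{-b}x)\le(1+b)2^{-b}g(x)$ for integers $b\ge0$.

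Since $\min\{R\beta,h\}\le\beta\min\{R,h\}$, epoch $H$ takes $O((K+1)H)=O(g(H))$ slots. Summing over the earlier epochs, epoch $H$ ends by time $C_1g(H)$ for an absolute constant $C_1$.

**A lower bound for every policy.** For $0\le k<n$, let $q_k$ be the smallest $H\in\{1,2,4,\dots\}$ for which $(H,k)$ is achievable. Put $q=(q_0,\dots,q_{n-1})$. Write $T_{(1)}\ge\dots\ge T_{(n)}$ for the sorted transfer times.

Every policy has $P[T_{(k+1)}>q_k/2]>1/8$. This follows from the minimality of $q_k$, or from $T_j\ge1$ when $q_k=1$. Thus $\mathbb ET_{(k+1)}\ge q_k/16$. By the symmetry, convexity and monotonicity of $f$,
$$\mathrm{OPT}_f\ge f(q)/16. \tag{17}$$

**An upper bound for Algorithm 1.** Starting with epoch $q_k$, let $\sigma_k$ count the consecutive epochs in which more than $11k$ users do not succeed. Epochs are independent, and $(H,k)$ is achievable for all $H\ge q_k$. So (16) gives $P[\sigma_k\ge b]\le8^{-b(k+1)}$.

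Let $\sigma=\max_k\sigma_k$. Then $P[\sigma\ge b]\le\frac87\,8^{-b}$ for $b\ge1$, and hence $\mathbb E2^\sigma\le2$. For all $j=1,\dots,n$ simultaneously,
$$T_{(j)}\le C_1\,g\big(2^\sigma q_{\lfloor(j-1)/11\rfloor}\big)\le C_12^\sigma g\big(q_{\lfloor(j-1)/11\rfloor}\big).$$

Split the indices $j$ by their residue modulo $11$. This writes the vector $\big(g(q_{\lfloor(j-1)/11\rfloor})\big)_j$ as a sum of $11$ vectors. Each is dominated by a permutation of $(g(q_k))_k$. Hence
$$\mathbb Ef(T_1,\dots,T_n)\le22\,C_1\,f\big((g(q_k))_k\big).$$

Let $\mu=f(q)$. The monotonicity properties of $g$ give $g(x)\le g(\mu)(1+x/\mu)$ for all $x>0$. Since $f(1,\dots,1)=1$, it follows that $f((g(q_k))_k)\le2g(\mu)$. Finally, (17) gives $g(\mu)\le16\,g(\mathrm{OPT}_f)$. ∎

## Appendix I: Proof of Theorem 5.3

Put $\beta=\lceil\lambda\rceil$. For each $H\in\{1,2,4,\dots\}$, collect the requirements with $H/2<D\le H$, and skip $H$ if there are none. Let $J$ be the set of their users, and let $\varepsilon_j$ be the smallest miss probability that they list for $j$.

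For $j\in J$, let $L_j$ be the largest integer $s\ge0$ with $e^{-\beta s}\ge2\varepsilon_j$. Put $L_j=0$ outside $J$, and let $L=\max\{1,\max_jL_j\}$. The algorithm checks three conditions in order.

1. $L\le H$.
2. $J$ is $((1/z_j^+)_j,4H)$-serviceable.
3. Some plan has $u_{js}=1$ for all $j$ and all $s\le L_j$.

Suppose that some policy meets all requirements. Then $P[T_j>H]\le\varepsilon_j\le\frac12e^{-\beta L_j}$ for $j\in J$. Every policy has $P[T_j>H]\ge e^{-\lambda H}$, so condition 1 holds. Conditions 2 and 3 hold by Propositions 3.2(a) and 4.1(b). If any check fails, the algorithm therefore correctly reports infeasibility.

Otherwise, process the values of $H$ in increasing order, treating the files as new each time. First serve $J$ by Proposition 3.1 with $A=380\lceil R\beta\rceil$. The set $\mathcal A$ of users that fail satisfies the hypotheses of Theorem 4.3 with $\theta_j=\lceil R\beta\rceil/z_j^+$. Then run the overbooking phase with the table built from the plan in condition 3.

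Since $|y^j|\ge L_j$, Theorem 4.3(a) bounds the probability that $j\in J$ succeeds in neither phase by
$$2e^{-14\beta-5\beta L_j}\le\tfrac12e^{-\beta(L_j+1)}<\varepsilon_j .$$
The two phases take $O(R\beta H)$ slots. Including all smaller values of $H$, they end by time $O(R\beta H)=O(R(1+\lambda)D)$.

Finally, $L=O(1+\max_j\log(1/\varepsilon_j))$, so all the programs and tables have polynomial size. ∎
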